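# How Far Can the Entropy Projection Overshoot? A Sharp Threshold for Ensembles of Partially Trained SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hard-margin SVM can be trained by multiplicative updates whose learning rate comes from an entropy projection onto a target level. The lower the level, the longer the step. Existing convergence proofs need a level high enough that the optimum satisfies the constraint of the projection. In this paper, we determine how low the level can really be. Let $\bar\rho$ and $\rho^*$ be the current and optimal dual objectives. The ensemble of partially trained SVMs converges to the SVM on every separable data set if the level stays above $(\rho^*+\sqrt{\rho^{*2}+8\rho^*\bar\rho})/4$. A rule that goes below this curve anywhere cycles forever on an open set of data in $\mathbb R^3$. In particular, the entropic Polyak step can be over-relaxed by a factor of $4/3$ and no more, whereas the last hypothesis tolerates no over-relaxation at all. It also follows that the idealized update of Tsang and Kwok, which knows $\rho^*$, can stay forever at an arbitrarily small fraction of the maximum margin, and that their practical algorithm need not terminate.

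## 1 Introduction

The dual of the hard-margin support vector machine (SVM) can be written as a quadratic program on the simplex, which makes it a natural candidate for multiplicative updates [Cristianini *et al.*, 1999]. [Tsang and Kwok, 2007] set the learning rate by projecting the current dual vector $\alpha_t$, in relative entropy, onto a hyperplane $\alpha'\tilde K\alpha_t=\rho_t$. We call $\rho_t$ the *level*. Using the link between such projections and boosting [Kivinen and Warmuth, 1999], they predict with an ensemble in which each partially trained SVM is weighted by its learning rate.

Three different levels appear in their work. With $\bar\rho_t$ and $\rho^*$ the current and optimal objectives, their idealized update uses $\rho^*$. Their practical algorithm uses $\bar\rho_t/(1+\epsilon_t)$. Their convergence proof assumes a level of at least $(\bar\rho_t+\rho^*)/2$. The first choice violates this assumption, and the second cannot check it. So how low may the level be?

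The level $(\bar\rho_t+\rho^*)/2$ gives the entropic version of Polyak's step, due to Kiwiel [1998]. Its rates were recently obtained by [Kunstner *et al.*, 2026], and a related step is studied in [Malitsky and Posch, 2025]. These analyses show that the divergence from the optimum decreases at every step. Relaxed Bregman projections classically stop short of the hyperplane [Censor and Zenios, 1997], although the unconstrained Euclidean step may be lengthened by any factor below 2 [Polyak, 1969]. Over-relaxation has been studied for the Sinkhorn algorithm, where the constraint sets are fixed [Thibault *et al.*, 2017].

The ensemble is also a gradient descent iterate for the exponential loss. From this side, [Ji and Telgarsky, 2021] prove margin maximization for nonincreasing learning rates of at most one. Entropy projections produce unbounded learning rates, so that result does not apply either.

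Here, we find the critical level, and show that it lies strictly inside the region where the projection can cut off the optimum. Table 1 gives the outcome for the levels $\rho^*+\theta(\bar\rho_t-\rho^*)$. These ask the linearized objective to drop by $2(1-\theta)$ times the amount that Polyak's step asks for.

Table 1: Guarantees that hold on all separable data. The first row follows from known arguments, and the other two are new.

| $\theta$ | last hypothesis converges | ensemble converges | margin gap vanishes at a rate depending only on sample size and margin |
|---|---|---|---|
| $[1/2,1)$ | yes | yes | yes |
| $[1/3,1/2)$ | no | **yes** | no |
| $[0,1/3)$ | no | no | no |

Our main counterexample is a cycle. Cycles have been used against AdaBoost [Rudin *et al.*, 2004] and against gradient descent on nonseparable data [Meng *et al.*, 2024]. Placing a cycle on a regular polygon is an idea found in [Goujaud *et al.*, 2023].

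Section 2 defines level rules. The critical curve is established in Section 3. Section 4 treats the last hypothesis and finite-time margins, and Section 5 concludes.

## 2 Level Rules for the Multiplicative Update

We recall the training problem in Section 2.1 and the update in Section 2.2. Section 2.3 collects the inequalities used later.

### 2.1 Hard-Margin ρ-SVM

Given $m$ patterns with labels $y_i=\pm1$ and a feature map $\varphi$, put $z_i=y_i\varphi(\mathbf x_i)$ and $\tilde K=[z_i'z_j]$. Assume $\|z_i\|\le1$. The dual problem is

$$\rho^*=\min\ \alpha'\tilde K\alpha\quad:\quad \alpha\ge0,\ \ \alpha'\mathbf 1=1 .$$

Its solution gives $w^*=\sum_i\alpha_i^*z_i$, the point of least norm in the convex hull of the $z_i$. We assume separability, so that $\gamma=\sqrt{\rho^*}>0$, and write $w^*=\gamma u$. Every $w$ in the hull satisfies

$$w'u\ge\gamma,\qquad \|w-w^*\|^2\le\|w\|^2-\rho^*. \tag{1}$$

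The margin $\operatorname{mg}(w)=\min_i z_i'w/\|w\|$ has maximum value $\gamma$.

### 2.2 Entropy Projection onto a Level

Starting from the uniform $\alpha_1$, let

$$w_t=\sum_i\alpha_i^{(t)}z_i,\qquad \bar\rho_t=\|w_t\|^2,\qquad \alpha_i^{(t+1)}\propto\alpha_i^{(t)}\exp(-\eta_tz_i'w_t).$$

The $w_t$ are the partially trained SVMs. Their ensemble is

$$\bar w_t=W_t/S_t,\qquad W_t=\sum_{s=1}^t\eta_sw_s,\qquad S_t=\sum_{s=1}^t\eta_s .$$

A *level rule* is a nondecreasing, continuously differentiable function $\ell:[1,\infty)\to[0,\infty)$ such that $\ell(x)\le x-\sigma(x-1)$ for some $\sigma\in(0,1]$. The last condition serves to keep the steps from vanishing. The rule sets

$$\rho_t=\rho^*\,\ell(\bar\rho_t/\rho^*).$$

Examples are $\ell_\theta(x)=1+\theta(x-1)$ for $0\le\theta<1$, and $\ell(x)=x/(1+\epsilon)$, which does not require knowing $\rho^*$.

The entropy projection chooses $\eta_t$ so that

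$$w_{t+1}'w_t=\rho_t. \tag{2}$$

The left side is the mean of $z_i'w_t$ under the updated weights. Its derivative in $\eta_t$ is minus the corresponding variance, and it moves from $\bar\rho_t$ towards $\min_iz_i'w_t$.

Call step $t$ *solvable* if $\min_iz_i'w_t<\rho_t$. Then $w_t\ne w^*$, so $\rho_t<\bar\rho_t$ and (2) has a unique root $\eta_t>0$. At an unsolvable step we allow any finite $\eta_t\ge1$. In both cases $w_{t+1}'w_t\ge\rho_t$.

Our positive results hold for every such choice, and our counterexamples use only solvable steps. Rescaling the data does not change the weights produced by solvable steps. In the counterexamples we therefore normalize $\rho^*$ instead of $\max_i\|z_i\|$.

### 2.3 Basic Inequalities

**Proposition 1.** *For every level rule, $\eta_t\ge\sigma/3$. In particular, $S_t\to\infty$.*

*Proof.* Consider a solvable step. Put $v=w_t-w^*$ and $G=\bar\rho_t-\rho^*=\|v\|^2+2v'w^*$. We have
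$$z_i'w_t-\rho^*=z_i'v+(z_i'w^*-\rho^*),$$
where the last term lies in $[0,1]$ and has mean $v'w^*$ under $\alpha_t$. So the mean of $(z_i'w_t-\rho^*)^2$ is at most $2\|v\|^2+2v'w^*\le2G$.

A step of size $\eta$ multiplies each weight by at most $e^{2\eta}$, so the variance of $z_i'w_t$ after it is at most $2Ge^{2\eta}$. Integrating, $\sigma G\le\bar\rho_t-\rho_t\le G(e^{2\eta_t}-1)$. Hence $\eta_t\ge\frac12\ln(1+\sigma)\ge\sigma/3$. $\square$

As is usual in boosting, consider $F(W)=-\ln\big(\frac1m\sum_ie^{-z_i'W}\big)$. It is concave, with $F(0)=0$ and $\nabla F(W_t)=w_{t+1}$. Moreover,
$$F(W)\le\min_iz_i'W+\ln m\le W'w^*+\ln m .$$
Concavity gives $F(W_t)-F(W_{t-1})\ge\eta_tw_{t+1}'w_t$ and $F(W_t)\ge w_{t+1}'W_t$. Therefore

$$\sum_{s=1}^t\eta_s\rho_s\le\min_iz_i'W_t+\ln m\le W_t'w^*+\ln m, \tag{3}$$

$$w_{t+1}'W_t\le W_t'w^*+\ln m. \tag{4}$$

## 3 Convergence of the Ensemble

The critical curve is

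$$\Phi(x)=\frac{1+\sqrt{1+8x}}4,$$

the positive root of $2y^2-y=x$. It is strictly concave, with value 1 and slope $1/3$ at $x=1$. For $x>1$,
$$\Phi(x)<\sqrt x<\tfrac12(1+x).$$
Since $w_t'w^*$ can be as large as $\sqrt{\bar\rho_t\rho^*}$, a rule below $\sqrt x$ can cut off the optimum. Section 3.1 shows that the ensemble nevertheless converges above $\Phi$, and Section 3.2 shows that it fails below $\Phi$. Specific rules are discussed in Section 3.3.

### 3.1 Above the Critical Curve

Write
$$w_t/\gamma=a_tu+b_t,\qquad b_t\perp u,\qquad x_t=\bar\rho_t/\rho^*=a_t^2+\|b_t\|^2 .$$
These quantities are bounded, and $a_t\ge1$ by (1). Let $E_t$ denote the average over $s\le t$ with weights $\eta_s/S_t$, and put
$$A_t=E_t[a],\qquad B_t=E_t\big[\|b\|\big],\qquad \tau_t=\|E_t[b]\|/A_t,\qquad\tau=\limsup_t\tau_t .$$
Thus $\tau_t$ is the tangent of the angle between the ensemble and the SVM. In place of a decreasing divergence, we use the times at which this angle is largest.

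**Proposition 2.** *For every level rule, there is a subsequence along which $\tau_t\to\tau$ and $\limsup E_t[\ell(x)-\Phi(x)]\le0$.*

*Proof.* Dividing (3) and (4) by $\rho^*S_t$ gives
$$E_t[\ell(x)]\le A_t+o(1) \tag{5}$$
and $a_{t+1}A_t+b_{t+1}'E_t[b]\le A_t+o(1)$. The latter implies $a_{t+1}\le1+\tau\|b_{t+1}\|+o(1)$. As $S_t\to\infty$, averaging yields
$$A_t\le1+\tau B_t+o(1). \tag{6}$$

Pass to a subsequence along which $\tau_t\to\tau$, $A_t\to A$ and $B_t\to B$. The triangle inequality gives $\tau\le B/A$, so (6) gives $B^2\ge A^2-A$.

The map $(a,\beta)\mapsto\Phi(a^2+\beta^2)$ is convex, because $\sqrt{1+8a^2+8\beta^2}$ is the norm of an affine function. By Jensen's inequality,
$$\liminf E_t[\Phi(x)]\ge\Phi(A^2+B^2)\ge\Phi(2A^2-A)=A .$$
Combining this with (5) proves the claim. $\square$

**Theorem 1.** *Suppose that $\ell(x)>\Phi(x)$ for all $x>1$. Then, on every separable data set, $E_t[\bar\rho]\to\rho^*$ and $\bar w_t\to w^*$.*

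*Proof.* On $[1,1/\rho^*]$, both $\ell-\Phi$ and $\ell-1$ are continuous, nonnegative, and zero only at 1. So $E_t[x]\to1$ along any sequence on which the average of either function tends to zero.

This applies to the subsequence of Proposition 2. Since $\tau_t^2\le B_t^2\le E_t[x]-1$, we get $\tau=0$. Now (6) gives $A_t\to1$ along the whole sequence, and (5) gives $E_t[\ell(x)-1]\to0$. Hence $E_t[x]\to1$. Finally, convexity and (1) give $\|\bar w_t-w^*\|^2\le\rho^*(E_t[x]-1)$. $\square$

### 3.2 Below the Critical Curve

Suppose that $\ell(x)<\Phi(x)$ for some $x>1$. Then there is an $x_0>1$ with

$$2-x_0<\ell(x_0)<\Phi(x_0). \tag{7}$$

Indeed, if $x$ itself fails the left inequality, increase it until $x+\ell(x)=2$. There $\ell(x)<1<\Phi(x)$, and a slightly larger value satisfies (7).

**Theorem 2.** *Let $x_0>1$ satisfy (7), and let $\iota>0$. For some $m$, there is a nonempty open set of data $(z_1,\dots,z_m)\in(\mathbb R^3)^m$ on which:*

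1. *every step is solvable, and $|\bar\rho_t/\rho^*-x_0|<\iota$ for all $t$;*
2. *$\operatorname{mg}(w_t)$ and $\operatorname{mg}(\bar w_t)$ are below $\big(\ell(x_0)/\sqrt{x_0}+\iota\big)\gamma$ for all $t$;*
3. *neither $w_t$ nor $\bar w_t$ converges in direction.*

*On one of these data sets, $\bar\rho_t$ is also strictly decreasing.*

The hypotheses will jump between nearly opposite vertices of a polygon, each outweighing all its predecessors. Every vertex is split into two points, along a direction chosen to make the cycle attracting. The true support vector is placed where it never receives appreciable weight.

*Proof.* Write $\ell_0=\ell(x_0)$, and let $\theta\ge0$ be the slope of $\ell$ at $x_0$.

**Step 1: the polygon.** By (7), $(\ell_0+x_0)/2>\max(1,\ell_0^2)$. Choose an odd $n\ge5$ so large that, with $C=\cos(\pi/n)$,
$$a=\sqrt{\frac{\ell_0+Cx_0}{1+C}}>\max(1,\ell_0).$$
Put $b=\sqrt{x_0-a^2}>0$, $\psi=\pi-\pi/n$, and
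$$u=(1,0,0),\qquad p_k=(a,\ b\cos k\psi,\ b\sin k\psi).$$
The $p_k$ have period $n$ and run through the vertices of a regular $n$-gon. They satisfy
$$\|p_k\|^2=x_0,\quad p_{k\pm1}'p_k=\ell_0,\quad u'p_k>\ell_0,\quad p_j'p_k>\ell_0\ \ (j\not\equiv k\pm1). \tag{8}$$

With $\kappa=1-2C<0$, we have $p_1=\kappa p_0-\kappa p_{-1}+p_{-2}$. The vectors $p_0,p_{-1},p_{-2}$ are independent and $\kappa\ne2\theta$. So, for small $r>0$, there is a unique $d_k$ with
$$d_k'p_{k-2}=-1,\qquad d_k'p_{k-1}=r,\qquad d_k'(p_{k+1}-2\theta p_k)=-r/2. \tag{9}$$
The $d_k$ are rotations of one another and stay bounded as $r\to0$. Also,
$$d_k'p_k=\frac{1+\kappa r-r/2}{\kappa-2\theta}<0 .$$

Below, $c>0$ and the constants in $O(\cdot)$ depend only on $\ell$, $x_0$ and $n$. We first take $r\le1/4$ small, then $\delta\le r^2$ small, and finally $L$ large and $\zeta$ small.

By (8), (9) and a first-order expansion of $\ell$, we can choose $\delta$ so that whenever $|\xi|,|\hat\xi|\le\delta$,
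$$(p_{k+1}+\hat\xi d_{k+1})'(p_k+\xi d_k)-\ell(\|p_k+\xi d_k\|^2)=r(\hat\xi-\mu\xi) \tag{10}$$
for some $\mu\in[\frac14,\frac34]$. Indeed, the left side is $r\hat\xi-r\xi/2+o(1)\xi$ as $\delta\to0$.

**Step 2: the data.** We use the $2n+1$ points $u$ and $p_k\pm\delta d_k$. All have first coordinate at least 1, so $w^*=u$ and $\rho^*=1$.

Multiplicities will imitate two earlier steps. Define
$$\eta_{-1}=L,\quad \eta_0=L/r,\quad w_{-1}=p_{-1},\quad w_0=p_0,\quad U_t=\sum_{s=-1}^t\eta_sw_s .$$
Repeat each point $z$ exactly $\lceil\exp(M-z'U_0)\rceil$ times, where $M=\max_zz'U_0$. Then double the multiplicity of $p_1-\delta d_1$. Since $d_1'U_0=0$, the multiplicities of $p_1+\delta d_1$ and $p_1-\delta d_1$ are in the ratio $1:2$.

Finally, move every copy independently by less than $\zeta$. This defines the open set, and on it $\rho^*=1+O(\zeta)$. The total weight that $\alpha_{t+1}$ gives to the copies of $z$ is proportional to
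$$\exp\big(-z'U_t+O(1+\zeta\|W_t\|)\big). \tag{11}$$

**Step 3: locating the next hypothesis.** Let $t\ge0$. Suppose that $\|w_s-p_s\|\le\delta(\|d_0\|+1)$ for $s\le t$, and that $r_s=\eta_{s-1}/\eta_s\in[r/2,2r]$ for $0\le s\le t$. Here $\eta_t$ may be any trial value in this range. Then $\|W_t\|=O(\eta_t)$ and
$$U_t=\eta_t\big(p_t+r_tp_{t-1}+O(r^2)\big).$$

By (8), among $u$ and the vertices, only $p_{t+1}$ and $p_{t-1}$ minimize the inner product with $p_t$. The term $r_tp_{t-1}$ favors $p_{t+1}$ by $r_t(x_0-p_{t+1}'p_{t-1})$, which is of order $r$. So, by (11), all but $O(e^{-c\eta_{t-1}})$ of the weight lies on the copies of $p_{t+1}\pm\delta d_{t+1}$.

Let $\omega_\pm$ be the weights of these two groups. Then
$$w_{t+1}=p_{t+1}+\xi_{t+1}d_{t+1}+O(\zeta+e^{-c\eta_{t-1}}),\qquad \xi_{t+1}=\delta\,\frac{\omega_+-\omega_-}{\omega_++\omega_-}. \tag{12}$$
The error is below $\delta$, so $w_{t+1}$ also meets the distance assumption. Moreover, (9) and (11) give
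$$\ln(\omega_+/\omega_-)=2\delta\eta_t\big(r_t-r+O(r^2)\big)+O(1+\zeta\eta_t).$$
Since $\eta_t\ge L$, it follows that
$$\xi_{t+1}\ge\delta/2\ \text{ if } r_t=2r,\qquad \xi_{t+1}\le-\delta/2\ \text{ if } r_t=r/2. \tag{13}$$

**Step 4: induction.** We show that, for all $t\ge1$, $|\xi_t|\le\delta/2$ and step $t$ is solvable with $r_t\in[r/2,2r]$. Step 3 with $t=0$ gives (12) with $\xi_1=-\delta/3$.

Suppose that the claim holds before step $t$ and that $|\xi_t|\le\delta/2$. For any trial value with $r_t\in[r/2,2r]$, (10) and (12) give
$$w_{t+1}'w_t-\rho_t=r(\xi_{t+1}-\mu\xi_t)+O(\zeta+e^{-c\eta_{t-2}}). \tag{14}$$
Take $L$ and $\zeta$ so that the error is below $r\delta/8$. Since $|\mu\xi_t|\le3\delta/8$, (13) shows that (14) is positive at $r_t=2r$ and negative at $r_t=r/2$. So the step is solvable, and its unique root lies in this range. At the root, $|\xi_{t+1}|\le3\delta/8+\delta/8=\delta/2$. This completes the induction.

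Hence $w_t=p_t+O(r)$ and $\bar w_t=p_t+O(r)$ for all $t\ge1$. On the points near $p_{t+1}$, both have margin $\ell_0/\sqrt{x_0}+O(r)$. Claims 1–3 follow for small $r$.

**Step 5: monotonicity.** Take the unperturbed data, for which the terms in $\zeta$ disappear. Since $\eta_{t-2}\ge L(2r)^{1-t}\ge Lt$, the errors in $w_t$, $w_{t+1}$ and (14) are $O(e^{-cLt})$. For large $L$, these are an arbitrarily small multiple of $r\delta8^{-t}$, uniformly in $t\ge1$.

By induction, (14) then gives $\xi_t\le-\delta8^{-t}$ and $\xi_{t+1}/\xi_t\in[\frac18,\frac78]$. As $d_t'p_t<0$,
$$\bar\rho_t=x_0+2|\xi_t|\,|d_0'p_0|+\xi_t^2\|d_0\|^2+O(e^{-cLt}).$$
Therefore $\bar\rho_t-\bar\rho_{t+1}\ge\frac14|\xi_t|\,|d_0'p_0|-O(e^{-cLt})>0$. $\square$

### 3.3 Consequences for Specific Rules

The tangent to $\Phi$ at 1 is $\ell_{1/3}$. By strict concavity, $\ell_\theta>\Phi$ on $(1,\infty)$ when $\theta\ge1/3$. When $\theta<1/3$, we have $\ell_\theta<\Phi$ just to the right of 1. Theorems 1 and 2 thus give:

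**Corollary 1.** *Under $\ell_\theta$, the ensemble converges to the SVM on every separable data set if and only if $\theta\ge1/3$, that is, if and only if the relaxation factor $2(1-\theta)$ is at most $4/3$.*

The idealized update of [Tsang and Kwok, 2007, Section 2.2] is $\ell\equiv1$, for which every $x_0>1$ satisfies (7). So exact knowledge of $\rho^*$ gives this update no approximation guarantee. For any $R$, all its hypotheses can have objective above $R\rho^*$, and all its ensembles can have margin below $\gamma/R$.

For their practical level, we obtain the exact approximation ratio. The bound given by their analysis is $(1+\epsilon)/(1-\epsilon)$, for $\epsilon<1$.

**Corollary 2.** *Let $\rho_t=\bar\rho_t/(1+\epsilon)$ with $\epsilon>0$ fixed. Then*
$$\liminf_t\bar\rho_t\le(1+\epsilon)(1+\epsilon/2)\,\rho^*,$$
*and the factor is best possible. Moreover, for every initial tolerance $\epsilon_1$, there is a separable data set on which Algorithm 1 of [Tsang and Kwok, 2007] never terminates.*

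*Proof.* We have $x/(1+\epsilon)>\Phi(x)$ exactly when $x>(1+\epsilon)(1+\epsilon/2)$. If the bound failed, $\ell(x_t)-\Phi(x_t)$ would eventually exceed a positive constant, contradicting Proposition 2. Every $x_0$ slightly below the factor satisfies (7), so Theorem 2 gives sharpness.

Their algorithm keeps $\epsilon_t$ unchanged and continues whenever $\eta_t>0$ and $\bar\rho_{t+1}\le\bar\rho_t$. On the monotone instance of Theorem 2 with $\epsilon=\epsilon_1$, this happens at every step. $\square$

## 4 Ensemble vs Last Hypothesis

Theorem 1 concerns the ensemble and gives no rate. We now show that both restrictions are necessary.

### 4.1 Convergence of the Last Hypothesis

**Theorem 3.** *Under $\ell_\theta$, $w_t\to w^*$ on every separable data set if and only if $\theta\ge1/2$. For $0<\theta<1/2$, convergence already fails on three points in the plane, with every step solvable.*

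*Proof.* For $\theta\ge1/2$, we use the argument of [Tsang and Kwok, 2007]. Here $\rho_t\ge\gamma\|w_t\|\ge w_t'w^*$. The first inequality is strict unless $w_t=w^*$, so every other step is solvable. With $\Delta$ the relative entropy,
$$F(W_t)-F(W_{t-1})=\eta_tw_{t+1}'w_t+\Delta(\alpha_{t+1},\alpha_t).$$
Summing gives $\sum_t\Delta(\alpha_{t+1},\alpha_t)\le\ln m$. By Pinsker's inequality, $w_{t+1}-w_t\to0$. At solvable steps $(1-\theta)(\bar\rho_t-\rho^*)=(w_t-w_{t+1})'w_t$, so $w_t\to w^*$ by (1).

The case $\theta=0$ is covered by Theorem 2. Let $0<\theta<1/2$, and fix $c\in(0,\frac14]$ with $\theta(2+c)<1$. For a parameter $b\in[1,2]$, take
$$z_1=(1,b),\qquad z_2=(1,-1),\qquad z_3=(1+c,0).$$
Then $w^*=(1,0)$. Write $w_t=(1+s_t,g_t)$ and $W_t=(X_t,Y_t)$. We have
$$\alpha_{t+1}\propto(e^{-bY_t},\,e^{Y_t},\,e^{-cX_t}),\qquad 0<s_{t+1}=c\,\alpha_3^{(t+1)}\le ce^{-cX_t}. \tag{15}$$

The level is $\rho_t=1+\theta(2s_t+s_t^2+g_t^2)$. If $g_t=0$, then $\min_iz_i'w_t=1+s_t>\rho_t$. If $|g_t|>s_t$, the step is solvable. At a solvable step, (2) reads
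$$g_tg_{t+1}=\theta g_t^2-s_t\big(1-\theta(2+s_t)\big)-s_{t+1}(1+s_t). \tag{16}$$

**Claim.** *If all steps are solvable, $g_t$ changes sign infinitely often.*

Suppose not. Then (16) eventually gives $|g_{t+1}|<\theta|g_t|$ and $s_t=O(g_t^2)=O(\theta^{2t})$. By (15), $g_{t+1}$ has the sign of $Y^*-Y_t$, where $Y^*=\ln b/(1+b)$. As $g_t,s_t\to0$, we get $Y_t\to Y^*$ and $g_{t+1}/(Y^*-Y_t)\to b$.

The increment $Y_t-Y_{t-1}=\eta_tg_t$ eventually never crosses $Y^*$, so $\limsup\eta_t\le1/b\le1$. Thus $X_t\le(1+o(1))t$, and (15) gives $s_t\ge e^{-(c+o(1))t}$. This contradicts $s_t=O(4^{-t})$ and proves the claim.

We now select $b$ by nested intervals. Where steps $1,\dots,t-1$ are solvable, $w_t$ is continuous in $b$ and solvability of step $t$ is an open condition. Call a half-open interval $I$ *$t$-critical* if steps $1,\dots,t$ are solvable on $I$, and step $t$ is the first unsolvable step at its missing endpoint $b_0$. A 1-critical interval exists, because $g_1=(b-1)/3$ and $s_1=c/3$ make step 1 unsolvable at $b=1$ and solvable at $b=2$.

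Let $I$ be $t$-critical. At $b_0$, continuity gives $\min_iz_i'w_t=\rho_t$, so $g_t\ne0$ and (2) has no finite root. Hence $\eta_t\to\infty$ as $b\to b_0$ in $I$, and so $X_t\to\infty$ and $|Y_t|\to\infty$. By (15), $w_{t+1}$ tends to $z_1$ or $z_2$, and $s_k\to0$ for every $k>t$. Shrink $I$ towards $b_0$ so that $|g_{t+1}|>1/2$ on $I$.

By induction using (16), $g_k$ tends to $\theta^{k-t-1}\lim g_{t+1}\ne0$ for each fixed $k>t$. So, close to $b_0$, step $k$ is solvable and $g_k$ has the sign of $g_{t+1}$.

If all steps were solvable throughout $I$, each $g_k$ with $k>t$ would be continuous and nonzero on $I$. All would then have the same sign, contradicting the claim. Let $t^+>t$ be the first step that is unsolvable somewhere in $I$, and let $b_1$ be the point nearest to $b_0$ at which this happens. A short interval ending at $b_1$, on the side of $b_0$, is $t^+$-critical and has its closure in $I$.

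Repeating this gives nested intervals with a common point $b$. For that $b$, every step is solvable and $|g_t|>1/2$ infinitely often. $\square$

For $1/3\le\theta<1/2$, the last hypothesis on this data set keeps returning to a constant distance from the SVM, while the ensemble of the same run converges to it.

### 4.2 Margin after Finitely Many Iterations

Define
$$q(\ell)=\inf_{x\ge1}\ell(x)/\sqrt x\ \le1 .$$
This is exactly the fraction of the margin that can be guaranteed in a time depending only on $m$ and $\gamma$. The lower bound below adapts the margin argument of [Ji and Telgarsky, 2021]. The new part is its sharpness.

**Theorem 4.** *For every level rule,*
$$\operatorname{mg}(\bar w_T)\ge q(\ell)\,\gamma-\frac{3\ln m}{\sigma\gamma T}.$$
*Conversely, let $q(\ell)<\hat q<1$. There is a $\gamma_0>0$ such that, for every $T$, some four points in the unit ball of $\mathbb R^3$ have $\gamma\ge\gamma_0$, solvable steps $1,\dots,T$, and $\operatorname{mg}(\bar w_t)<\hat q\gamma$ for all $t\le T$.*

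*Proof.* We have $\rho_t\ge q(\ell)\gamma\|w_t\|$, so (3) gives $\min_iz_i'W_T\ge q(\ell)\gamma\|W_T\|-\ln m$. By (1) and Proposition 1, $\|W_T\|\ge\gamma\sigma T/3$. This proves the bound.

For the converse, choose $x_0>1$ with $\ell_0=\ell(x_0)<\hat q\sqrt{x_0}$. Take $p=(a,b,0)$ with $\|p\|^2=x_0$, $a>\max(1,\ell_0)$ and $b>0$. Put $D_\zeta=(a-\ell_0+\zeta)/b$. By the intermediate value theorem, some $h>0$ satisfies
$$1+D_0^2-h^2=\ell(1+D_0^2+h^2). \tag{17}$$
For small $\zeta>0$, let
$$z_1=(1,0,0),\quad z_2=(1,-D_\zeta,4h),\quad z_3=(1,-D_\zeta,-2h),\quad z_4=4p-z_1-z_2-z_3 .$$
Then $\rho^*=1$ and $w_1=p$. The inner products with $p$ are $a$, $\ell_0-\zeta$, $\ell_0-\zeta$ and a number above $x_0$. So step 1 is solvable. As $\zeta\to0$, (2) forces $\eta_1\to\infty$, $\alpha_2\to(0,\frac12,\frac12,0)$ and $w_2\to(1,-D_0,h)$.

Run the update from these limiting weights, with $\zeta=0$. Weight moves only between $z_2$ and $z_3$. By (17), and because $\pm h\in(-2h,4h)$, the hypotheses alternate between $(1,-D_0,\pm h)$. Each learning rate is a finite, simple root of (2).

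By the implicit function theorem, for fixed $T$ and small $\zeta$, steps $2,\dots,T$ are solvable and their learning rates stay bounded as $\zeta\to0$. Hence $\bar w_t\to p$ and $\operatorname{mg}(\bar w_t)\to\ell_0/\sqrt{x_0}<\hat q$ for all $t\le T$. The points are bounded independently of $T$, so one rescaling places them in the unit ball. $\square$

For $\ell_\theta$, we have $q=1$ when $\theta\ge1/2$, and $q=2\sqrt{\theta(1-\theta)}<1$ otherwise. This completes Table 1. At the critical value $\theta=1/3$, the ensemble approaches a fraction $2\sqrt2/3\approx0.94$ of the margin at rate $O(1/T)$. It always gains the remainder, but may take arbitrarily long to do so.

## 5 Conclusion

We have located the critical level for entropy projections on the SVM dual. Above $\Phi$, the ensemble of partially trained SVMs always converges, even though the projections may exclude the optimum. Any rule that goes below $\Phi$ has a robust cycle. For relaxed Polyak steps, the largest safe factor is $4/3$ for the ensemble and 1 for the last hypothesis. The ensemble, originally proposed as a remedy for noise, therefore has a provable advantage on separable data as well.

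Theorems 1 and 2 do not decide the rules that touch $\Phi$ at some $x>1$ without ever going below it. None of the rules in Section 3.3 is of this kind. It would also be interesting to find the critical curve for objectives that are not quadratic.
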